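# Bisection for separable strongly convex-strongly concave bilinear saddle point problems: matching upper and lower complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $\min_x\max_y F(x)+\langle Ax,y\rangle-G(y)$ when $F$ and $G$ are sums of smooth strongly convex functions of one variable and the matrix $A$ is known. Let $N$ be the number of variables and $\kappa$ the larger condition number. We prove that the optimal number of gradient evaluations for a deterministic method to reduce the distance to the solution by a factor $\varepsilon$ is, up to absolute constants,
$$
\min\left\{\sqrt\kappa\,\log\frac1\varepsilon,\ \ \frac{\log(N\kappa/\varepsilon)}{\log\big(2+\log N/\log(\kappa/\varepsilon)\big)}\right\}.
$$
The upper bound comes from a primal-dual bisection method whose contraction factor does not depend on $\kappa$, $N$ or $A$. The lower bound shows that the dependence on $N$, which is absent when $A=0$, is unavoidable. In particular, among dimension-free bounds, the accelerated rate of He and Fang is optimal even for fully separable functions.

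## 1 Introduction

This paper concerns the saddle point problem
$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y)=F(x)+\langle Ax,y\rangle-G(y)\tag{1}
$$
in the case where the matrix $A\in\mathbb R^{m\times n}$ is the only link between the coordinates. Two examples show how this structure arises.

**Empirical risk minimization.** The problem $\min_xF(x)+H(Ax)$ takes the form (1) with $G=H^*$. The loss $H$ is a sum over samples, hence so is $G$, and the usual regularizers $F$ are sums over features.

**Nonlinear resistive networks.** Let $x$ be the branch currents, $y$ the node potentials and $A$ the incidence matrix. If $F_i'$ is the voltage-current law of branch $i$ and $G_j'$ is the leakage law of node $j$, then (1) describes the steady state. One gradient evaluation measures every component at one operating point.

We work under the following assumption.

**Assumption 1.** $F(x)=\sum_iF_i(x_i)$ and $G(y)=\sum_jG_j(y_j)$. Each $F_i:\mathbb R\to\mathbb R$ is $\mu_F$-strongly convex and $L_F$-smooth, and each $G_j:\mathbb R\to\mathbb R$ is $\mu_G$-strongly convex and $L_G$-smooth. Moreover, $\max\{L_F/\mu_F,L_G/\mu_G\}\le\kappa$ and $n+m\le N$.

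In the variable $z=(\sqrt{\mu_F}\,x,\sqrt{\mu_G}\,y)$, the solution $z^*$ is characterized by
$$
\nabla f(z^*)+Sz^*=0,\qquad S=\frac1{\sqrt{\mu_F\mu_G}}\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}.\tag{2}
$$
Here $f(z)=F(x)+G(y)$ is a sum of $1$-strongly convex, $\kappa$-smooth functions $f_i$ of one variable, and $S$ is skew-symmetric.

He and Fang (2025) proposed, without assuming separability, the iteration
$$
z_{k+1}=\bar z_k-\tfrac1\kappa\Big(\nabla f(\bar z_k)+S\big(z_k+\tfrac1\theta(z_{k+1}-z_k)\big)\Big),\tag{3}
$$
where $\theta=\kappa^{-1/2}$ and $\bar z_k$ is Nesterov's extrapolated point. They count gradient evaluations and treat linear algebra with $A$ as free. Their starting point is that Nesterov's method contracts by $1-\kappa^{-1/2}$ when $A=0$, and they prove that (3) keeps this factor for every $A$. Chen and Wei (2023) earlier used a related implicit treatment of the skew part, and Kovalev and Borodich (2024) obtained the same order of gradient complexity by sliding.

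For separable functions, the case $A=0$ suggests much more. One gradient locates each coordinate of $z^*-z_0$ up to a factor $\kappa$. Bisection on a logarithmic scale, run in all coordinates at once, then reaches relative accuracy $\varepsilon$ with $O(\log\log\kappa+\log(1/\varepsilon))$ evaluations in any dimension. We therefore ask: *does bisection survive bilinear coupling, as Nesterov acceleration does?*

To make this precise, consider deterministic methods that know $A$, the four constants and a starting point $z_0$. They access $F$ and $G$ by evaluating $(\nabla F(x),\nabla G(y))$ at points of their choice, and all other computation is free. Let $\mathcal T(N,\kappa,\varepsilon)$ be the least number of evaluations with which such a method returns $\hat z$ satisfying $\|\hat z-z^*\|\le\varepsilon\|z_0-z^*\|$ on every instance of Assumption 1. We prove that for all $N\ge6$, $\kappa\ge3$ and $0<\varepsilon\le1/4$,
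$$
\mathcal T(N,\kappa,\varepsilon)\asymp\min\left\{\sqrt\kappa\,\log\frac1\varepsilon,\ \ \frac{\log(N\kappa/\varepsilon)}{\log\big(2+\frac{\log N}{\log(\kappa/\varepsilon)}\big)}\right\}.\tag{4}
$$

The closest earlier results concern separable minimization under linear constraints. Hochbaum and Shanthikumar (1990) solve piecewise linear approximations on grids whose size grows with $N$ and with the subdeterminants of the constraint matrix. Dong et al. (2022) remove the dependence on the matrix, and they also allow nonsmooth summands of several variables. Their method selects the summand to be queried sequentially, so it bounds the total number of scalar queries and not the number of simultaneous batches. Fomin and Gasnikov (2026) use cutting planes for saddle point problems in which one player has few variables. Table 1 compares the bounds.

**Table 1.** Oracle complexity bounds. Earlier bounds use their own accuracy measures, with problem constants inside logarithms suppressed.

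| Reference | Setting | Evaluations |
|---|---|---|
| Kovalev and Borodich (2024), He and Fang (2025) | general $F,G$ | $O(\sqrt\kappa\log\frac1\varepsilon)$ |
| Hochbaum and Shanthikumar (1990) | separable, subdeterminants at most $D_A$ | $O(ND_A\log\frac1\varepsilon)$ |
| Interior point methods, see Dong et al. (2022) | separable | $\widetilde O(\sqrt N\log\frac1\varepsilon)$ |
| Dong et al. (2022) | separable | $O(N\log\frac N\varepsilon)$, one summand at a time |
| This paper | separable | (4), with a matching lower bound |

**Main contributions.**

(a) **Upper bound.** We combine the extrapolated coupling in (3) with a graded mesh in each coordinate. The parameter $\theta$ then depends on the grading of the mesh and no longer on $\kappa$. The resulting method needs $O(\log(N\kappa/\varepsilon))$ evaluations for every $A$. A coarser grading gives the second entry of (4).

(b) **Lower bound.** We show that (4) cannot be improved in any regime. Coupling thus has two costs. In six variables it already raises $\log\log\kappa$ to $\log\kappa$. In very high dimension it removes the benefit of separability altogether.

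**Notations.** Norms are Euclidean and $f^*$ is the convex conjugate. The constants in $O$, $\Omega$ and $\asymp$ are absolute. We assume throughout that $N\ge6$, $\kappa\ge3$ and $0<\varepsilon\le1/4$, and we write
$$
\ell=\log(\kappa/\varepsilon),\qquad X=(\log N)/\ell .
$$
The second entry of (4) is then $\ell(1+X)/\log(2+X)$.

**Organization.** Section 2 presents the method and proves the upper bound. Section 3 proves the lower bound. Section 4 concludes.

## 2 Primal-dual bisection algorithm

We consider iterations of the form
$$
z_{k+1}=z_k+\varphi_k\Big(-S\big(z_k+\tfrac1\theta(z_{k+1}-z_k)\big)\Big),\tag{5}
$$
where $\varphi_k$ acts coordinatewise. They differ from (3) in two respects.

1) **Interpolated best response.** Each coordinate moves part of the way toward its best response to the extrapolated coupling, as in a conditional gradient method (Bach, 2015). It suffices to know the distance to this response up to a bounded factor. A similar tolerance underlies iterative refinement (Adil et al., 2019).

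2) **Graded mesh.** Each coordinate stores values of $f_i'$ at geometrically increasing distances from its current position. The outer points are renewed on a binary counter schedule, a device from dynamic data structures (Bentley and Saxe, 1980).

Fix $b\ge8$ and put $\theta=b^{-4}$. Let $\rho_j=3Rb^j$, where $R$ is the initial residual defined in Algorithm 1. Consider one coordinate $i$, with current position $p$. It keeps an integer $J<0$, and the levels $J-1\le j\le2$ are called *active*. Each active level has a center $c_j$ for which the two values $f_i'(c_j\pm\rho_j)$ are known. To *anchor* level $j$ means to set $c_j=p$ and evaluate these two values.

The $i$th component of $\varphi_k$ is the continuous piecewise linear function $\varphi$ with breakpoints
$$
\varphi\big(f_i'(c_{J-1}\pm\rho_{J-1})\big)=0,\qquad
\varphi\big(f_i'(c_j\pm\rho_j)\big)=\pm\rho_{j-2}\quad(J\le j\le2),\tag{6}
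$$
extended by constants beyond the outermost breakpoints. Lemma 1 shows that it is well defined and nondecreasing.

> **Algorithm 1: Primal-dual bisection method**
>
> **Input:** $z_0$, $S$, $\kappa$, $N$ and $b\ge8$.
>
> **Initialization:** Set $z_1=(\kappa I+S)^{-1}(\kappa z_0-\nabla f(z_0))$ and $R=\|\nabla f(z_1)+Sz_1\|$, and stop if $R=0$. In every coordinate, let $J$ be the largest integer with $\rho_J\le R/(2\sqrt{N\kappa})$, and anchor all active levels at $z_1$.
>
> **For** $k=1,2,\dots$, solve (5) for $z_{k+1}$. Then, in every coordinate:
>
> 1. Let $r$ be the displacement of the coordinate. The *type* of the step is the least integer $t\ge J-1$ with $|r|\le\rho_t$.
> 2. Set $J\leftarrow t-6$, and anchor the levels $t-7,\dots,t$ at the new position.
> 3. Let $2^\nu$ be the largest power of two dividing the number of steps of type $t$ made so far by this coordinate, including the present one. If $t+1+\nu\le2$, anchor level $t+1+\nu$.

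The map $\varphi_k$ is continuous with values in a cube, so (5) has a solution by Brouwer's theorem. Finding one uses no gradient evaluation. Since $|r|\le\rho_0$, every type is at most $0$. Each coordinate anchors at most nine levels per iteration, and one evaluation of $\nabla f$ serves all coordinates. An iteration therefore costs at most $18$ evaluations.

The analysis uses the Fenchel gaps $\delta_i(p,w)=f_i(p)+f_i^*(w)-pw\ge0$. Their sum over the coordinates of the pair $(z,-Sz)$ is the duality gap
$$
\Delta(z)=f(z)+f^*(-Sz)=\max_{y'}\mathcal L(x,y')-\min_{x'}\mathcal L(x',y).
$$
We have $\Delta(z)=\max_{z'}\{f(z)-f(z')+\langle Sz,z-z'\rangle\}$. Strong convexity, with the choice $z'=z^*$ for the first inequality, gives
$$
\tfrac12\|z-z^*\|^2\le\Delta(z)\le\tfrac12\|\nabla f(z)+Sz\|^2.\tag{7}
$$
We add a term for the part of each graph that is still unresolved, and define the energy sequence
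$$
\mathcal E_k=\Delta(z_k)+\sum_ia_i,\qquad a_i=\rho_J\big(f_i'(p+\rho_J)-f_i'(p-\rho_J)\big).\tag{8}
$$
Here $p$ and $J$ are those of coordinate $i$ at the start of iteration $k$.

We first verify that the mesh remains graded.

**Lemma 1.** *At the start of every iteration, the following statements hold in each coordinate.*

*(i) $c_{J-1}=c_J=p$, and $|c_j-p|\le\rho_j/3$ for every active level $j$.*

*(ii) For every $u\in\mathbb R$ there is $\vartheta\in[0,1/2]$ with $\varphi(f_i'(p+u))=\vartheta u$. If $|u|>\rho_J$ and $|\vartheta u|<\rho_0$, then $\vartheta\ge\theta$.*

**Proof.** (i) Levels $J-1$ and $J$ have just been anchored. If level $j$ is active after a step that did not anchor it, then the step had type $t<j$, and level $j$ was active before the step. Hence all steps since the last anchoring of an active level $j$ have type less than $j$.

Among any $2^{j-t}$ consecutive positive integers, one is an odd multiple of $2^{j-t-1}$. By rule 3, fewer than $2^{j-t}$ of these steps have type $t$. Consequently
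$$
|c_j-p|\le\sum_{t<j}2^{j-t}\rho_t=\rho_j\sum_{l\ge1}(2/b)^l\le\rho_j/3 .
$$

(ii) By (i), the points $c_j\pm\rho_j$ lie on either side of $p$, at distances in $[\frac23\rho_j,\frac43\rho_j]$. The breakpoints in (6) are therefore strictly ordered by level on each side. By symmetry, let $u\ge0$.

If $u\le\rho_{J-1}$, the value of $\varphi$ is $0$. If $p+u\ge c_2+\rho_2$, the value is $\rho_0\le u/2$. Otherwise $c_j+\rho_j\le p+u<c_{j+1}+\rho_{j+1}$ for some $J-1\le j\le1$, so $\frac23\rho_j\le u\le\frac43\rho_{j+1}$. The value then lies in $[0,\rho_{j-1}]$, which gives $\vartheta\le1/2$. If also $u>\rho_J$, then $j\ge J$ and the value is at least $\rho_{j-2}$. This gives $\vartheta\ge\frac34b^{-3}\ge\theta$. $\square$

The next lemma is the main estimate.

**Lemma 2.** *We have $\mathcal E_1\le R^2$ and $\mathcal E_{k+1}\le(1-\theta/2)\mathcal E_k$ for all $k\ge1$.*

**Proof.** Initially $a_i\le2\kappa\rho_J^2\le R^2/(2N)$, and $\Delta(z_1)\le R^2/2$ by (7). This proves the first claim. We argue by induction and assume $\mathcal E_k\le R^2$.

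Fix a coordinate $i$. Let $p,r,w,v$ be the $i$th entries of
$$
z_k,\qquad z_{k+1}-z_k,\qquad -Sz_k,\qquad -\tfrac1\theta S(z_{k+1}-z_k),
$$
respectively. Then (5) reads $r=\varphi(w+v)$. Since $S$ is skew-symmetric,
$$
\sum_i rv=0.\tag{9}
$$
Write $\delta=\delta_i(p,w)$ and $a=a_i$, and denote their next values by $\delta^+$ and $a^+$.

The function $h(u)=\delta_i(p+u,w)$ is $1$-strongly convex, with minimum $0$ and $h(0)=\delta$. Its conjugate is $h^*(v)=f_i^*(w+v)-f_i^*(w)-pv$. Therefore
$$
\delta^+=\delta_i(p+r,w+\theta v)=h(r)+h^*(\theta v)-\theta rv.\tag{10}
$$
Let $u$ solve $h'(u)=v$, that is, $f_i'(p+u)=w+v$. By Lemma 1, $r=\vartheta u$ with $0\le\vartheta\le1/2$. Put
$$
\beta=h(0)-h(u)+uv=\delta+h^*(v)\ge0 .
$$
Convexity of $h$ and $h^*$, together with $h^*(0)=0$, gives
$$
h(r)\le(1-\vartheta)\delta+\vartheta h(u)=\delta+rv-\vartheta\beta,\qquad h^*(\theta v)\le\theta(\beta-\delta).\tag{11}
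$$

*The gap.* By (11), $0\le h(r)\le\delta+rv$ in every coordinate. By (9), the numbers $\delta+rv$ sum to $\Delta(z_k)\le R^2$. Hence both $h(0)$ and $h(r)$ are at most $R^2$, and strong convexity gives $|r|\le2\sqrt2R<\rho_0$.

Lemma 1 now shows that $\vartheta\ge\theta$ unless $|u|\le\rho_J$. In the latter case, $\beta\le u\,(h'(u)-h'(0))\le a$. Thus $(\theta-\vartheta)\beta\le\theta a$ in both cases. Combining (10) and (11), we obtain
$$
\delta^+\le(1-\theta)(\delta+rv)+\theta a.\tag{12}
$$

*The unresolved part.* Let $t$ be the type of the step and $H=\rho_{t-6}$, so that
$$
a^+=H\big(h'(r+H)-h'(r-H)\big).
$$
If $t=J-1$, then $|r|+H\le\rho_J$ and $H\le\rho_J/4$. Hence $a^+\le a/4$.

If $t\ge J$, then $|r|>\rho_{t-1}$, so $H\le b^{-5}|r|\le\theta|r|/8$. By symmetry, let $r>0$. Then $r/2\le r-H$ and $r+H\le2r\le u$. Convexity and $h\ge0$ give $\delta\ge-\frac r2h'(r/2)$. Therefore
$$
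a^+\le\tfrac\theta8\,r\big(v-h'(r/2)\big)\le\tfrac\theta8(rv+2\delta).
$$
Since $rv+2\delta\ge0$ always, both cases satisfy
$$
a^+\le\tfrac14a+\tfrac\theta8(rv+2\delta).\tag{13}
$$

We add (12) and (13), sum over the coordinates and use (9). This yields
$$
\mathcal E_{k+1}\le\big(1-\tfrac34\theta\big)\Delta(z_k)+\big(\theta+\tfrac14\big)\sum_ia_i\le\big(1-\tfrac\theta2\big)\mathcal E_k.\qquad\square
$$

The convergence rate follows directly.

**Theorem 1.** *Under Assumption 1, the iterates of Algorithm 1 satisfy*
$$
\tfrac12\|z_k-z^*\|^2\le\Delta(z_k)\le4\kappa^2\Big(1-\frac1{2b^4}\Big)^{k-1}\|z_0-z^*\|^2 .
$$
*Relative accuracy $\varepsilon$ is reached after $O(\log N/\log b+b^4\ell)$ gradient evaluations.*

**Proof.** The map $U(z)=\kappa z-\nabla f(z)$ is $\kappa$-Lipschitz, and $\|(\kappa I+S)^{-1}\|\le1/\kappa$. By (2), $(\kappa I+S)z^*=U(z^*)$. Hence $\|z_1-z^*\|\le\|z_0-z^*\|$, and
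$$
R=\|U(z_0)-U(z_1)\|\le2\kappa\|z_0-z^*\|.
$$
Lemma 2 and (7) give the rate. The initialization uses at most $12+2\log_b(6\sqrt{N\kappa})$ evaluations. After that, $\lceil4b^4\log(3\kappa/\varepsilon)\rceil$ iterations suffice. $\square$

**Theorem 2.** *$\mathcal T(N,\kappa,\varepsilon)$ is at most an absolute constant times the right-hand side of (4).*

**Proof.** With $b=8(2+X)^{1/8}$, Theorem 1 gives
$$
\mathcal T=O\Big(\frac{\ell X}{\log(2+X)}+\ell\sqrt{2+X}\Big)=O\Big(\frac{\ell(1+X)}{\log(2+X)}\Big).
$$

The bound $O(\sqrt\kappa\log(1/\varepsilon))$ is essentially known (Kovalev and Borodich, 2024; He and Fang, 2025). We include the standard restart argument because no factor $\kappa$ may appear inside the logarithm. Let $\tau_k=2/(k+2)$ and $\zeta_0=z_0$, and iterate
$$
\begin{aligned}
\bar z_k&=(1-\tau_k)z_k+\tau_k\zeta_k,\\
\kappa\tau_k(\zeta_{k+1}-\zeta_k)&=-\nabla f(\bar z_k)-S\zeta_{k+1},\\
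z_{k+1}&=(1-\tau_k)z_k+\tau_k\zeta_{k+1}.
\end{aligned}
$$
Put $Q(z)=f(z)-f(z^*)-\langle\nabla f(z^*),z-z^*\rangle$. By (2),
$$
\nabla Q(\bar z_k)=-\kappa\tau_k(\zeta_{k+1}-\zeta_k)-S(\zeta_{k+1}-z^*).
$$
Smoothness, convexity and skew-symmetry give
$$
\begin{aligned}
Q(z_{k+1})-(1-\tau_k)Q(z_k)&\le\tau_k\langle\nabla Q(\bar z_k),\zeta_{k+1}-z^*\rangle+\tfrac{\kappa\tau_k^2}2\|\zeta_{k+1}-\zeta_k\|^2\\
&=\tfrac{\kappa\tau_k^2}2\big(\|\zeta_k-z^*\|^2-\|\zeta_{k+1}-z^*\|^2\big).
\end{aligned}
$$
Divide by $\tau_k^2$ and sum, using $\tau_0=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$. We get
$$
\tfrac12\|z_k-z^*\|^2\le Q(z_k)\le\frac{2\kappa}{(k+1)^2}\|z_0-z^*\|^2.
$$
The distance is thus halved in $\lceil4\sqrt\kappa\rceil$ steps, and we repeat this $\lceil\log_2(1/\varepsilon)\rceil$ times. $\square$

**Remark 1.** With $b=8$, the contraction factor in Theorem 1 is an absolute constant. The theorem controls the full duality gap, which dominates the gap $\mathcal L(x_k,y^*)-\mathcal L(x^*,y_k)$ used by He and Fang (2025). We have not optimized the constants.

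## 3 Lower complexity bound

We use resisting oracles in the sense of Nemirovski and Yudin (1983). The function $G$ will be a known quadratic, and each query may return all values $F_i(x_i)$ in addition to $\nabla F(x)$.

Given a subspace $V\subset\mathbb R^n$, let $x_F$ denote the minimizer of $F$ over $V$. The first lemma reduces our task to this constrained problem.

**Lemma 3.** *Fix $V\subset\mathbb R^n$ with $2n\le N$, and constants $\mu,C_0,d_0>0$. Suppose that any $T$ adaptive queries can be answered consistently with two separable, $\mu$-strongly convex, $\kappa\mu$-smooth functions $F$ and $\tilde F$ such that*
$$
\|x_F-x_{\tilde F}\|\ge\max\{d_0,\ 3\varepsilon\|x_F\|,\ 3\varepsilon\|x_{\tilde F}\|\},\qquad
\|\nabla F(x_F)\|,\ \|\nabla\tilde F(x_{\tilde F})\|\le C_0 .
$$
*Then $\mathcal T(N,\kappa,\varepsilon)>T$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto $V^\perp$. Take $z_0=0$, $G(y)=\frac\mu2\|y\|^2$ and $A=M\Pi$ with $M=10C_0/d_0$. Since $\mu_F=\mu_G$, relative errors can be measured in the variables $(x,y)$.

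The saddle point satisfies $\nabla F(x^*)=-M\Pi y^*$ and $\mu y^*=M\Pi x^*$. Also $\Pi x_F=0$ and $\nabla F(x_F)\in V^\perp$. Hence
$$
\mu\|x^*-x_F\|^2\le\langle\nabla F(x^*)-\nabla F(x_F),x^*-x_F\rangle
=-\mu\|y^*\|^2-\tfrac\mu M\langle\nabla F(x_F),y^*\rangle .
$$
It follows that $\|(x^*,y^*)-(x_F,0)\|\le\eta:=C_0/M$. The same holds for $\tilde F$.

Let $d=\|x_F-x_{\tilde F}\|$. If one output were accurate for both instances, then
$$
d-2\eta\le\varepsilon(\|x_F\|+\|x_{\tilde F}\|+2\eta)\le\tfrac23d+\eta .
$$
This gives $d\le9\eta<d_0$, a contradiction. $\square$

We begin with a bound in constant dimension. The idea is that a coordinate of small curvature can amplify the error left by bisection in two others.

**Lemma 4.** *$\mathcal T(N,\kappa,\varepsilon)\ge1$ and $\mathcal T(N,\kappa,\varepsilon)=\Omega(\ell)$.*

**Proof.** A method without queries must return $z_0$, since $z^*=z_0$ is possible. It then fails whenever $z^*\ne z_0$. So $\mathcal T\ge1$.

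Let $\Gamma=\sqrt{\kappa/3}$, $V=\{x\in\mathbb R^3:x_3=\Gamma(x_1-x_2)\}$ and $F_3(s)=s^2/(2\Gamma^2)$. Fix a $1$-Lipschitz function $\psi$ that vanishes outside $(-1,1)$, has integral zero and equals $1/8$ on $[-1/8,1/8]$. For example, take a trapezoid with base $[-1/4,1/4]$, flanked by two negative tents. Write $\psi_{t,h}(s)=h\,\psi((s-t)/h)$.

The oracle maintains a function $g$ with slopes in $[1,3]$. It also maintains an interval $(t-h,t+h)$ that contains no queried value of $x_1$ or $x_2$, and on which $g(s)=2(s-t)$. Initially $g(s)=2s$, $t=0$ and $h=1$.

For each newly queried value $s$ of $x_1$ or $x_2$, the oracle picks $\sigma\in\{\pm1\}$ with $\sigma(s-t)\le0$ and updates
$$
g\leftarrow g-\sigma\psi_{t,h},\qquad(t,h)\leftarrow(t+\sigma h/16,\ h/16).
$$
This preserves the stated properties. It then answers according to $F_1(s)=F_2(s)=\int_{-1}^sg$. Later updates change neither values nor derivatives at queried points.

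After $T$ queries, $h=16^{-2T}$. For both signs $\sigma$, the choice $F_1'=g-\sigma\psi_{t,h}$, $F_2'=g+\sigma\psi_{t,h}$ agrees with all answers. All curvatures lie in $[\Gamma^{-2},3]$. On $V$ the objective is $F_1(x_1)+F_2(x_2)+\frac12(x_1-x_2)^2$, so
$$
x_F=\big(t+\sigma h/32,\ \ t-\sigma h/32,\ \ \sigma\Gamma h/16\big),\qquad\|\nabla F(x_F)\|\le1 .
$$
Put $\xi=\Gamma h/16$. The two minimizers are at distance at least $2\xi$, and their norms are at most $\sqrt2+\xi$. Lemma 3 applies whenever $\xi\ge4\varepsilon$. Hence $16^{2\mathcal T}>\Gamma/(64\varepsilon)$, which together with $\mathcal T\ge1$ proves the claim. $\square$

To obtain the dependence on $N$, we hide a version of Nesterov's chain (Nesterov, 2004) inside a separable function. Each link of the chain is stored in many coordinates, at one of many possible magnitudes. A query examines only one magnitude in each coordinate, so it misses most of a link that has not yet been located.

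The next lemma lets us build a link using only the coordinates that were missed. It is a nonnegative variant of Kashin's representation (see Lyubarskii and Vershynin, 2010), and its proof uses the fourth moment method (Berger, 1997).

**Lemma 5.** *Let $(\chi_e)$ be a finite family of $4$-wise independent uniform signs on a finite set $\Omega'$ with the uniform measure. Let $E\subset\Omega'$ satisfy $|E|\le|\Omega'|/24$. Then there is a probability vector $\pi$ on $\Omega'$ such that*
$$
\pi=0\ \text{on }E,\qquad\pi\le24/|\Omega'|,\qquad\sum_\omega\pi(\omega)\chi_e(\omega)=0\ \text{ for all }e .
$$

**Proof.** The probability vectors with the first two properties form a nonempty compact convex set. Suppose that none has the third. By separation, there is $Z=\sum_e\alpha_e\chi_e$ with $\sum_e\alpha_e^2=1$ such that $\sum_\omega\pi(\omega)Z(\omega)>0$ for all of them.

We have $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. Hölder's inequality gives $\mathbb E|Z|\ge3^{-1/2}$. By the Cauchy-Schwarz inequality,
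$$
\tfrac12\mathbb E|Z|=\mathbb E\max\{-Z,0\}\le\mathbb P(Z<0)^{1/2}.
$$
So $\mathbb P(Z<0)\ge1/12$. The uniform distribution on $\{Z<0\}\setminus E$ then has the first two properties and gives $Z$ a negative mean, a contradiction. $\square$

**Lemma 6.** *There is an absolute constant $C$ such that, for every integer $K$ with $2\le K\le\sqrt\kappa/1088$,*
$$
\mathcal T(N,\kappa,\varepsilon)\ge\min\left\{\frac{\log N}{C\log K},\ \ K\log_4\frac{\sqrt\kappa}{1088K\varepsilon}\right\}.\tag{14}
$$

**Proof.** Suppose that $T=\mathcal T(N,\kappa,\varepsilon)\ge1$ is smaller than both entries. We verify the hypothesis of Lemma 3 for this $T$, which gives a contradiction. Put
$$
q=1-\tfrac1K,\qquad\Lambda=(64K)^2,\qquad\Gamma=\sqrt{\kappa/\Lambda}\ge1,\qquad D=T+K,\qquad B=192T .
$$

*Step 1: the subspace.* Take a complete $\Lambda^2$-ary tree of height $B$. A node $a$ of height $|a|\in\{0,\dots,B\}$ has $\Lambda^{2|a|}$ leaves below it, where a leaf counts as lying below itself. The number $P$ of nodes is at most $2\Lambda^{2B}$.

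An *arc* is a triple $e=(j,a,a')$, where $0\le j\le D$ and $a,a'$ are arbitrary nodes. Let $(\chi_e)$ be $6$-wise independent uniform signs, indexed by the arcs, on a set $\Omega$ of size $s\le(2(D+1)P^2)^6$. To obtain them, label the arcs by distinct elements of the smallest sufficiently large field of characteristic two. Let $\Omega$ be the set of polynomials of degree at most five, and let $\chi_e(\omega)$ be given by one fixed bit of $\omega(e)$ (Joffe, 1974).

There are two kinds of coordinates:

- *Layer coordinates* $(j,l,\omega)$, where $0\le j\le D+1$, $l$ is a leaf and $\omega\in\Omega$.
- One *output coordinate* for each arc $(j,a,a')$ with $j>T$.

Their number satisfies $n\le(D+2)Ps+(D+1)P^2$. Hence $\log(2n)\le CT\log K$ for an absolute constant $C$. We take this $C$ in (14), so that $2n\le N$.

For $e=(j,a,a')$, define $W_e\in\mathbb R^n$ by
$$
W_e(j,l,\omega)=\frac{\chi_e(\omega)}{\sqrt s\,\Lambda^{|a|}}\quad(l\text{ below }a),\qquad
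W_e(j+1,l,\omega)=\frac{\chi_e(\omega)}{\sqrt s\,\Lambda^{|a'|}}\quad(l\text{ below }a').
$$
If $j>T$, the entry of $W_e$ in the output coordinate of $e$ is $\Gamma$. All other entries are zero. The layer parts of these vectors are pairwise orthogonal and have squared norm $2$. Let $V$ be the span of all $W_e$.

*Step 2: the prescribed minimizer.* A *path* is a sequence of nodes $a_0,\dots,a_{D+1}$ in which $a_0$ and $a_1$ are both the root. Its arcs are $e_j=(j,a_j,a_{j+1})$, so $e_0$ is the same for all paths. Put $\gamma_j=4$ for $j\le T$ and $\gamma_j=5$ for $j>T$, and let
$$
\phi_j=\sum_{k=j}^D\gamma_kq^k\le5Kq^j,\qquad\phi_{D+1}=0 .
$$
We use functions of the form
$$
F(x)=\sum_{i\text{ layer}}\big(x_i^2+\Psi_i(x_i)\big)+\frac1{2\Gamma^2}\sum_{i\text{ output}}x_i^2-\frac{\phi_0}2\langle W_{e_0},x\rangle ,
$$
with $\Psi_i=0$ in layers $0$ and $D+1$.

For a given path, let $x^\circ=\sum_{j=0}^Dq^jW_{e_j}$. Let $g^j$ be the vector with entries $\Psi_i'(x_i^\circ)$ in layer $j$ and zeros elsewhere. Suppose that
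$$
\langle g^j,W_e\rangle=\phi_j\big(\mathbf 1_{e=e_{j-1}}-\mathbf 1_{e=e_j}\big)\qquad\text{for all arcs }e\text{ and }1\le j\le D.\tag{15}
$$
Then $\langle\nabla F(x^\circ),W_e\rangle=0$ for every arc outside the path. For $0\le j\le D$,
$$
\langle\nabla F(x^\circ),W_{e_j}\rangle=\gamma_jq^j+\phi_{j+1}-\phi_j=0 .
$$
Thus (15) implies $x_F=x^\circ$, provided that $F$ is strongly convex.

*Step 3: hidden nodes.* For a layer $j\ge1$ and a height $c$, put
$$
\xi_{j,c}=\frac{q^{j-1}}{K\sqrt s\,\Lambda^c},\qquad I_{j,c}=\big(\tfrac12\xi_{j,c},\ \tfrac\Lambda2\xi_{j,c}\big).
$$
For fixed $j$, these intervals are disjoint. A query $x$ *touches* a coordinate $i$ of layer $j$ *at height $c$* if $x_i\in I_{j,c}$.

Given a set of queries, call a node $a$ *hidden in layer $j$* if at most a fraction $1/192$ of the coordinates $(j,l,\omega)$ with $l$ below $a$ have been touched at height $|a|$.

For any set of at most $T$ queries, every layer $j\ge1$ has at least two hidden nodes. Indeed, let $\eta_c$ be the fraction of the layer touched at height $c$. Each query touches a coordinate at no more than one height, so $\sum_{c=0}^B\eta_c\le T$. Hence at least two heights satisfy $\eta_c\le T/B=1/192$. The nodes of a given height divide the layer into equal parts, so each of these two heights contains a hidden node.

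*Step 4: building one link.* Let $1\le j\le D$. Suppose that $a_{j-1},a_j,a_{j+1}$ are given, and that $a_j$ is hidden in layer $j$ for some set of queries. We construct the functions $\Psi_i$ of layer $j$ so that (15) holds for this $j$, and so that $\Psi_i$ and $\Psi_i'$ vanish at those queries.

Let $c=|a_j|$, $\xi=\xi_{j,c}$ and
$$
\Omega'=\{\omega:\ \chi_{e_{j-1}}(\omega)=1,\ \chi_{e_j}(\omega)=-1\}.
$$
Then $|\Omega'|=s/4$, and the remaining signs are $4$-wise independent and uniform on $\Omega'$. For $l$ below $a_j$ and $\omega\in\Omega'$,
$$
x^\circ(j,l,\omega)=\frac{q^{j-1}-q^j}{\sqrt s\,\Lambda^c}=\xi .
$$

Let $\mathcal G$ be the set of leaves $l$ below $a_j$ for which at most $s/96=|\Omega'|/24$ of the coordinates $(j,l,\omega)$ were touched at height $c$. Markov's inequality gives $|\mathcal G|\ge\Lambda^{2c}/2$.

For each $l\in\mathcal G$, Lemma 5 provides a probability vector $\pi_l\le96/s$ on $\Omega'$. It vanishes on those touched coordinates, and every $\chi_e$ with $e\ne e_{j-1},e_j$ has mean zero under it. Define
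$$
g^j(j,l,\omega)=\frac{\phi_j\sqrt s\,\Lambda^c}{|\mathcal G|}\,\pi_l(\omega)\qquad(l\in\mathcal G,\ \omega\in\Omega'),
$$
with all other entries zero. On a fixed layer and leaf, each $W_e$ is a multiple of $\chi_e$. Hence (15) holds for this vector. Moreover,
$$
0\le g^j_i\le\frac{192\,\phi_j}{\sqrt s\,\Lambda^c}\le960K^2\xi .
$$

If $g^j_i=0$, set $\Psi_i=0$. If $g=g^j_i>0$, let $\Psi_i(0)=0$, and let $\Psi_i'$ be the piecewise linear function through
$$
(\tfrac12\xi,\,0),\qquad(\xi,\,g),\qquad(\xi+2g,\,-g),\qquad(\tfrac32\xi+2g,\,0),
$$
extended by zero. Then $\Psi_i'(x_i^\circ)=g^j_i$, as required.

The function $\Psi_i'$ has integral zero, and $\frac32\xi+2g\le\Lambda\xi/2$. So both $\Psi_i$ and $\Psi_i'$ vanish outside $I_{j,c}$, and in particular at the given queries. The slopes of $\Psi_i'$ lie in $[-1,1920K^2]$. All curvatures of $F$ therefore lie in $[\Gamma^{-2},\Lambda]$, and the ratio of these endpoints is $\kappa$.

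*Step 5: the resisting oracle.* Start with all $\Psi_i=0$. On receiving query $k\le T$, do the following:

1. Choose a node $a_{k+1}$ that is hidden in layer $k+1$ for queries $1,\dots,k$.
2. Build the link in layer $k$, relative to queries $1,\dots,k-1$.
3. Answer according to the current $F$.

The second action is possible because $a_k$ was chosen to be hidden for those queries. For $k=1$ there are no such queries. By Step 4, building a link changes no earlier answer.

After query $T$, choose two distinct nodes $a_j$ and $\tilde a_j$, hidden for all $T$ queries, in each layer $T+2\le j\le D+1$. This gives two paths with the common beginning $a_0,\dots,a_{T+1}$. For each path, build the links in layers $T+1,\dots,D$ relative to all $T$ queries. The resulting functions $F$ and $\tilde F$ agree with all answers, and Step 2 gives their minimizers.

*Step 6: the distance between the minimizers.* The two paths have different arcs for every $j>T$. By orthogonality,
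$$
\|x_F-x_{\tilde F}\|^2=2Y,\qquad\|x_F\|^2=\|x_{\tilde F}\|^2\le2K+Y,\qquad Y=(2+\Gamma^2)\sum_{j=T+1}^{T+K}q^{2j}.
$$
Since $q^K\ge1/4$, we have $Y\ge K\Gamma^2\,16^{-1-T/K}$. Our assumption on $T$ gives $\Gamma\,4^{-T/K}\ge17\varepsilon$, so $Y\ge18\varepsilon^2K$. Since $9\varepsilon^2\le1$, it follows that $2Y\ge9\varepsilon^2(2K+Y)$.

Finally,
$$
\|\nabla F(x_F)\|\le\|\nabla F(0)\|+\Lambda\|x_F\|\le\phi_0+\Lambda\sqrt{2K+Y},
$$
and the same bound holds for $\tilde F$. Neither this bound nor $Y$ depends on the queries. Lemma 3 therefore applies, with $\mu=\Gamma^{-2}$. $\square$

We can now complete the proof of (4).

**Theorem 3.** *$\mathcal T(N,\kappa,\varepsilon)$ is at least a positive absolute constant times the right-hand side of (4). Hence (4) holds for all $N\ge6$, $\kappa\ge3$ and $0<\varepsilon\le1/4$.*

**Proof.** Let $\mathcal M$ denote the right-hand side of (4), and let $K_0=\lfloor\sqrt\kappa/1088\rfloor$. If $X\le1$ or $K_0<2$, then $\mathcal M=O(\ell)$ and Lemma 4 suffices.

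Otherwise, apply Lemma 6 with $K=\min\{\lceil1+X\rceil,K_0\}$. Since $K\le2+X$ and $X>1$, the first entry of (14) is at least
$$
\frac{\ell X}{C\log(2+X)}\ge\frac{\mathcal M}{2C}.
$$

The second entry is $K\alpha/\log4$, where
$$
\alpha=\log\frac{\sqrt\kappa}{1088K\varepsilon}\ge\log\frac1\varepsilon>1 .
$$
If $K=K_0$, then $K\alpha=\Omega(\sqrt\kappa\log(1/\varepsilon))=\Omega(\mathcal M)$.

If $K=\lceil1+X\rceil$, put $\alpha'=\log(1088K)>1$. Then $\ell\le2(\alpha+\alpha')\le4\alpha\alpha'$ and $\alpha'=O(\log(2+X))$. Hence
$$
K\alpha\ge\frac{(1+X)\,\ell}{4\alpha'}=\Omega(\mathcal M).
$$
Theorem 2 supplies the matching upper bound. $\square$

**Remark 2.** Three cases illustrate (4).

- If $N$ is bounded by a fixed power of $\kappa/\varepsilon$, the complexity has order $\log(\kappa/\varepsilon)$.
- If $\varepsilon$ is fixed and $\kappa=\log^2N$, it has order $\log N/\log\log N$.
- If $\log N\ge\sqrt\kappa\,\log\kappa\,\log(1/\varepsilon)$, it has order $\sqrt\kappa\log(1/\varepsilon)$.

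**Remark 3.** For general $F$, the lower bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ is classical and is attained by quadratics with $A=0$. Neither feature is available under Assumption 1. A separable quadratic is identified, up to a constant, by two gradients, and the case $A=0$ is solved by bisection. Lemma 6 needs nonlinearity and coupling together.

## 4 Conclusion and perspective

We have determined, up to absolute constants, the deterministic gradient complexity of separable bilinear saddle point problems with a known coupling matrix. The extrapolated coupling of He and Fang also supports a bisection method, which lowers the dependence on the condition number from $\sqrt\kappa$ to $\log\kappa$. Unlike Nesterov acceleration, bisection pays for the coupling through the dimension. The better of the two approaches is optimal in every regime.

Two questions remain open. First, our lower bound adapts the functions to the queries, so it does not cover randomized methods. We do not know whether randomization reduces the dependence on $N$. Second, our results concern oracle complexity only, and we have not tested the method numerically. Each iteration solves a monotone piecewise linear system where (3) solves a linear one. It would be useful to know whether the same number of evaluations can be reached with a bounded number of linear solves per iteration.
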